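# The Limits of Equilibrium Uniqueness in the Mean Field Increase-Decrease Game

Claude

*Autonomous unpublished manuscript*

**Abstract**—Redispatch markets pay consumers to give up energy bought a day ahead, which invites them to buy in order to be paid. For a mean field model of this game with one line and one time slot, Silani and Tindemans proved that the Nash equilibrium is unique when congestion is not certain. We show that this result depends on consumers knowing their utilities in advance. Let risk-neutral consumers receive independent additive utility shocks of range $w$ after the day-ahead market, and let the utility densities decay at logarithmic rate at most $L$. Among the equilibria in which the consumers within $w$ of the top utility buy, at most one has a congestion probability below $e^{-Lw}$. This threshold is optimal: under any larger bound, some market has a continuum of such equilibria. With exponential densities and a fixed day-ahead price, arbitrarily small shocks also allow an equilibrium without congestion to coexist with one in which every consumer buys and congestion is certain. We compute the capacity margin that excludes this outcome and show that it cannot be reduced.

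**Index Terms**—Increase-decrease game, mean field game, redispatch market, multiple equilibria.

## I. Introduction

Electric vehicles, heat pumps and batteries are loading distribution lines up to their limits. A Distribution System Operator (DSO) can relieve an overloaded line through a redispatch market, where it pays consumers to give up energy bought in the day-ahead market. Consumers who foresee these payments have a reason to buy more, which is known as increase-decrease gaming [2]. To budget for redispatch or to size a line, the DSO needs to know whether the market data determine the amount of gaming, or whether it also depends on what consumers expect of each other.

The game has been studied in several settings. In [2] and [3], it is shown to arise among producers without market power. Countermeasures are analyzed in [4]–[6], including grid tariffs, availability payments and alternative connection agreements. The closest work is [1], where Silani and Tindemans consider a continuum of consumers and a random inflexible load. They show that strategies are ordered by utility and that the equilibrium is unique if the congestion probability is less than one. They find several equilibria only with a fixed day-ahead price and certain congestion, when a range of consumers is indifferent.

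Related effects are known in other markets. In [7], an airline sells tickets to passengers with uncertain values and buys some back at departure, and the profit-maximizing mechanism is derived. In [8], resale creates speculative equilibria in auctions. In [9], risk aversion produces several competitive equilibria in an electricity market.

The consumers in [1] know a day ahead what the energy will be worth to them, whereas the owner of an electric vehicle may learn this only later. We know of no earlier work that determines when uniqueness survives such uncertainty. With known utilities, the marginal buyers are curtailed first, so their purchases do not benefit buyers with higher utilities. With uncertain utilities, some marginal buyers turn out to need the energy. They raise the redispatch price that the other marginal buyers receive, so purchases reinforce each other.

We measure this feedback through the Jacobian of the marginal buyers' values. A weighted diagonal dominance estimate and a theorem of Gale and Nikaido [10] give uniqueness. To bound the effect of multiplicity, we adapt the comparisons of certainty equivalents of Pratt [11] and of Diamond and Stiglitz [12].

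All results concern one line, one time slot and finitely many classes of consumers. In (ii)–(iv), consumers are risk neutral, shocks are additive with range $w$, and densities decay at logarithmic rate at most $L$. An equilibrium is called *broad* if the consumers within $w$ of the top utility buy. The contributions are as follows:

(i) With known utilities and all-or-nothing purchases, the uniqueness result of [1] survives different risk attitudes, beliefs and costs, provided that no class regards congestion as certain (Theorem 1).

(ii) With shocks, at most one broad equilibrium has a congestion probability below $e^{-Lw}$ (Theorem 2).

(iii) This constant is optimal. For one class, we find the exact threshold for every density and shock law (Theorem 3 and Corollary 1). If shocks are replaced by arbitrarily rare cancellations of demand, no positive threshold exists (Theorem 4).

(iv) For one class, we bound the distance between broad equilibria with uncertain congestion (Theorem 5). For any number of classes, if the outcome without gaming is broad, we give a capacity margin that excludes congestion in all equilibria (Theorem 6). For exponential densities and a fixed price, the margin is exact, and so is the distance bound at high congestion probabilities.

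### A. Notation

Inequalities between vectors are componentwise. We write $\mathbb E_Z$ for the expectation over $Z$ alone, and $\mathbb E[X;A]:=\mathbb E[X\mathbf 1_A]$. A P-matrix is a square matrix whose principal minors are all positive.

## II. Model Description

This section recalls the two-stage market of [1] and adds utility shocks to it.

There is a continuum of agents, divided into classes $k=1,\dots,n$. Each agent knows its base utility $u\in[u^{\min},u^{\max}]$ per unit of energy, where $u^{\min}\ge0$. The flexible demand of class $k$ has density $\eta_k(u)$. We set
$$\phi_k(u):=\int_u^\infty\eta_k(v)\,dv,\qquad q^{\max}:=\sum_k\phi_k(u^{\min}).$$
The line has capacity $c$, and the inflexible load is $d_0+D$ with $D$ random. The *headroom* left for flexible load is $K:=c-d_0-D$, and $H(y):=\Pr(K<y)$.

In Stage 1, agents buy in the day-ahead market. If they buy $q$ in total, the price is $f(q):=f^{\mathrm d}(d_0+q)$, where $f^{\mathrm d}$ is the supply function. An agent of class $k$ also pays a private cost $s_k$ per unit bought, such as a retail markup.

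In Stage 2, $K$ is realized and each agent learns its utility $U=u+Z$. In class $k$, the shock $Z_k\in[0,w]$ has distribution function $G_k$ and mean $m_k$, and $S_k:=1-G_k$. Placing the range at $[0,w]$ only means that $u$ is a lower bound on the agent's utility. Shocks are independent of $K$ and of the base utilities. They are also independent across agents and average out in the population. As in [1], an agent that did not buy in Stage 1 cannot buy later.

**Assumption 1. (Supply and demand).** The function $f$ is continuous and nondecreasing. Each $\eta_k$ is continuous and positive on $[u^{\min},u^{\max}]$ and zero elsewhere. Moreover, $0\le w<u^{\max}-u^{\min}$.

Assumption 1 holds throughout. The law of $K$ is arbitrary unless stated otherwise.

A *profile* $x$ gives the fraction $x_k(u)\in[0,1]$ of demand that is bought. We identify profiles that agree almost everywhere. The purchased energy whose realized utility exceeds $p\geq0$ is
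$$Q_x(p):=\sum_k\int x_k(u)\,\eta_k(u)\,S_k(p-u)\,du.\tag{1}$$
This function is continuous and nonincreasing. The total purchase is $q_x=Q_x(0)$, and $Q_x(\bar p)=0$ for $\bar p:=u^{\max}+w$.

The redispatch price $\Pi$ is the least $p\in[0,\bar p]$ with $Q_x(p)\le K$, and equals $\bar p$ if there is none. Hence
$$\Pi>p\iff K<Q_x(p),\qquad 0\le p<\bar p.\tag{2}$$
Congestion is the event $K<q_x$, so the *congestion probability* is $H(q_x)$. Without congestion, $\Pi=0$. A buyer sells its schedule when $\Pi>U$ and consumes when $\Pi<U$. Thus one unit of energy is worth
$$V_k(u\mid x):=\mathbb E\big[\max(u+Z_k,\Pi)\big].$$

**Definition 1. (Nash equilibrium).** A profile $x$ is a Nash equilibrium if, for every $k$ and almost every $u$, we have $x_k(u)=1$ when $V_k(u\mid x)>f(q_x)+s_k$, and $x_k(u)=0$ when $V_k(u\mid x)<f(q_x)+s_k$.

The model of [1] is the case $n=1$, $w=0$, $s_1=0$, and its assumption of uncertain congestion reads $H(q_x)<1$. Whenever $n=1$, we drop the class index and absorb $s_1$ into $f$.

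**Definition 2. (Broad profile).** A profile is broad if all agents with $u>u^{\max}-w$ buy their full demand.

Every profile is broad when $w=0$. Since $V_k(u\mid x)\ge u$, every equilibrium is broad if
$$f(q^{\max})+\max_k s_k\le u^{\max}-w.\tag{3}$$
Broadness keeps the marginal buyers away from $u^{\max}$, where the densities drop to zero.

## III. Mean Field Game Approach

We first reduce equilibria to vectors of thresholds. We then prove uniqueness, construct the matching examples, and measure the consequences of multiplicity.

### A. Ordering of agent strategies

For $t\in[u^{\min},u^{\max}]^n$, the *threshold profile* $t$ is the one in which class $k$ buys exactly when $u\ge t_k$. Its marginal buyers have values $h_k(t):=V_k(t_k\mid t)$. By (1),
$$Q_t(p)=\sum_k\mathbb E\big[\phi_k(\max(t_k,p-Z_k))\big]=\int_p^{\infty}\mu_t(v)\,dv,\tag{4}$$
where
$$\mu_t(p):=\sum_k\mathbb E\big[\eta_k(p-Z_k);\,Z_k\le p-t_k\big].$$

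**Lemma 1. (Threshold structure).** For every profile $x$,
$$V_k(u\mid x)=u+m_k+\mathbb E\int_{u+Z_k}^{\bar p}H(Q_x(p))\,dp.\tag{5}$$
Every equilibrium with $H(q_x)<1$ is a threshold profile. A threshold profile $t$ is an equilibrium if and only if, for all $k$,
$$\begin{aligned}h_k(t)&\ge f(q_t)+s_k&&\text{if }t_k<u^{\max},\\ h_k(t)&\le f(q_t)+s_k&&\text{if }t_k>u^{\min}.\end{aligned}\tag{6}$$
If $K$ has no atoms, an equilibrium exists.

*Proof.* We have $\max(U,\Pi)=U+\int_U^{\bar p}\mathbf 1_{\{\Pi>p\}}\,dp$, so (2) and independence give (5). Hence $V_k$ is continuous in $u$, and for $u'>u$,
$$V_k(u'\mid x)-V_k(u\mid x)\ge(1-H(q_x))(u'-u).$$
This proves the threshold structure and (6).

If $K$ has no atoms, then $H$ and $h$ are continuous. Map each $t_k$ to the projection of $t_k-h_k(t)+f(q_t)+s_k$ onto $[u^{\min},u^{\max}]$. By Brouwer's theorem this map has a fixed point, which satisfies (6). ∎

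### B. Known utilities

The next theorem shows that several other departures from [1] leave uniqueness intact. In this subsection only, purchases are all-or-nothing. Class $k$ has its own belief about $K$, with expectation $\mathbb E^k$, and its own continuous, strictly increasing utility of money $v_k$. In equilibrium, an agent buys if
$$A_k(u\mid x):=\mathbb E^k\big[v_k(\max(u,\Pi)-f(q_x)-s_k)\big]-v_k(0)$$
is positive, and does not buy if it is negative.

**Theorem 1. (Uniqueness with known utilities).** In this variant with $w=0$, there is at most one equilibrium in which every class assigns a probability below one to congestion.

*Proof.* In such an equilibrium, every class assigns positive probability to $\Pi=0$. Hence $A_k$ is continuous and strictly increasing in $u$, and the equilibrium is a threshold profile.

Suppose that $t\ne\tilde t$ are two such equilibria, with $q_t\ge q_{\tilde t}$ and redispatch prices $\Pi,\tilde\Pi$. Since the densities are positive, some class has $t_k<\tilde t_k$. Among these classes, choose $k$ with the largest $\tilde t_k$, and put $u:=\tilde t_k$.

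Every agent with utility above $u$ that buys under $t$ also buys under $\tilde t$. Thus $Q_t(p)\le Q_{\tilde t}(p)$ for $p\ge u$. By (2), $\max(u,\Pi)\le\max(u,\tilde\Pi)$ for every value of $K$. Since also $f(q_t)\ge f(q_{\tilde t})$, we obtain
$$0\le A_k(t_k\mid t)<A_k(u\mid t)\le A_k(u\mid\tilde t)\le0,$$
a contradiction. ∎

### C. Uncertain utilities

We return to the model of Section II. The following lemma describes how purchases by one class affect the marginal buyers of another.

**Lemma 2. (Jacobian of the marginal values).** Let $K$ have a continuous density $\rho$. Then $h$ is continuously differentiable, with
$$J_{kj}:=\frac{\partial h_k}{\partial t_j}=(1-a_j)\mathbf 1_{\{k=j\}}-b_{kj},\tag{7}$$
where $a_j:=\mathbb E[H(Q_t(t_j+Z_j))]\ge0$ and
$$b_{kj}:=\eta_j(t_j)\int_0^{\bar p}G_k(p-t_k)\,S_j(p-t_j)\,\rho(Q_t(p))\,dp\ge0.$$
Moreover,
$$H(q_t)-a_j=\int_0^{\bar p}S_j(p-t_j)\,\rho(Q_t(p))\,\mu_t(p)\,dp.\tag{8}$$

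*Proof.* By (5), $\partial V_k(u\mid t)/\partial u=1-\mathbb E[H(Q_t(u+Z_k))]$. The last term of (5) can also be written as $\int_0^{\bar p}G_k(p-u)H(Q_t(p))\,dp$.

By (1), $Q_t(p)$ is Lipschitz in $t_j$, uniformly in $p$. Its derivative is $-\eta_j(t_j)S_j(p-t_j)$ for all but countably many $p$. Dominated convergence allows differentiation under the integral. It also shows that the partial derivatives of $V_k$ are continuous in $(u,t)$, because $G_k$ and $S_j$ have at most countably many discontinuities. The chain rule gives (7).

Finally, (4) gives $H(q_t)-H(Q_t(v))=\int_0^v\rho(Q_t(p))\mu_t(p)\,dp$. Setting $v=t_j+Z_j$ and taking expectations gives (8). ∎

We use the following result of Gale and Nikaido [10, Theorem 3]. *Let $F$ be a differentiable map from a closed rectangle in $\mathbb R^d$ to $\mathbb R^d$ whose Jacobian is a P-matrix at every point. If $a,y$ lie in the rectangle, $y\ge a$ and $F(y)\le F(a)$, then $y=a$.*

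**Lemma 3. (Uniqueness criterion).** Fix the densities, the shock laws and a number $r\ge1$. Suppose that, for every law of $K$ with a continuous density and every broad $t$, there are weights $\omega_k>0$ with
$$\sum_k\omega_kJ_{kj}\ge\omega_j\big(1-rH(q_t)\big)\quad\text{for all }j.\tag{9}$$
Then, for every law of $K$, every $f$ and all costs $s_k$, at most one broad equilibrium has a congestion probability below $1/r$.

*Proof.* Suppose there are two. By Lemma 1 they are threshold profiles $t\ne\tilde t$, and we may assume $q_t\ge q_{\tilde t}$. Then $I:=\{k:t_k<\tilde t_k\}$ is nonempty. Let $\tau:=\max(t,\tilde t)$.

For $k\in I$, we have $\tau_k=\tilde t_k$ and $Q_\tau\le Q_{\tilde t}$. Hence (5) and (6) give
$$h_k(\tau)\le h_k(\tilde t)\le f(q_{\tilde t})+s_k\le f(q_t)+s_k\le h_k(t).\tag{10}$$

Next we smooth $K$. Let $N$ be independent of everything else, with a continuous density supported in $[0,1]$. Then $K+N/\nu$ has a continuous density, and its distribution function $H^\nu$ increases pointwise to $H$ as $\nu\to\infty$. By (5), the corresponding marginal values $h^\nu$ converge pointwise to $h$.

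Fix $0<\delta<1-rH(q_t)$. On the rectangle $t\le y\le\tau$, whose free coordinates are those in $I$, define
$$F_k(y):=h_k^\nu(y)-\delta y_k,\qquad k\in I.$$
Every such $y$ is broad and satisfies $H^\nu(q_y)\le H(q_t)$. By (7), the Jacobian of $F$ has nonpositive off-diagonal entries. By (9), its weighted column sums are positive, since omitting the rows outside $I$ removes only nonpositive terms. After row $k$ is multiplied by $\omega_k$, the Jacobian therefore has a positive diagonal and is strictly diagonally dominant by columns. Hence it is a P-matrix.

The theorem of Gale and Nikaido gives some $k\in I$ with $h^\nu_k(\tau)-h^\nu_k(t)>\delta(\tau_k-t_k)$. One index $k$ occurs for infinitely many $\nu$. For this index, the limit gives $h_k(\tau)>h_k(t)$, which contradicts (10). ∎

We now restrict how fast the densities can fall. They may rise at any rate.

**Assumption 2. (Decay rate).** There is $L>0$ such that $e^{Lu}\eta_k(u)$ is nondecreasing on $[u^{\min},u^{\max}]$ for every $k$.

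For differentiable densities this means $-\eta_k'/\eta_k\le L$. Positive Lipschitz densities satisfy it for some $L$.

**Theorem 2. (Uniqueness with uncertain utilities).** Let Assumption 2 hold. Then at most one broad equilibrium has a congestion probability below $e^{-Lw}$. In particular, the game has exactly one equilibrium if $K$ has no atoms, (3) holds and $H(q^{\max})<e^{-Lw}$.

*Proof.* We verify (9) with $r=e^{Lw}$ and $\omega_k:=e^{Lt_k}\eta_k(t_k)$.

Let $p\le u^{\max}$. On the event $Z_k\le p-t_k$, we have $t_k\le p-Z_k\le p$. Assumption 2 then gives $\omega_k\le e^{Lp}\eta_k(p-Z_k)$. Taking expectations on this event and summing over $k$ yields
$$\sum_k\omega_kG_k(p-t_k)\le e^{Lp}\mu_t(p).\tag{11}$$

If $S_j(p-t_j)>0$, then $p<t_j+w\le u^{\max}$, because $t$ is broad. Thus (11) and (8) give
$$\begin{aligned}\sum_k\omega_kb_{kj}&\le\eta_j(t_j)\,e^{L(t_j+w)}\int_0^{\bar p}S_j(p-t_j)\,\rho(Q_t(p))\,\mu_t(p)\,dp\\&=r\,\omega_j\big(H(q_t)-a_j\big).\end{aligned}$$
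Consequently,
$$\sum_k\omega_kJ_{kj}\ge\omega_j\big(1-rH(q_t)+(r-1)a_j\big)\ge\omega_j\big(1-rH(q_t)\big).$$
Lemma 3 proves the first claim. Under the additional conditions, an equilibrium exists by Lemma 1, and every equilibrium is broad with congestion probability below $e^{-Lw}$. ∎

For $w=0$, the condition of Theorem 2 is that of [1]. Nondecreasing densities, including the uniform density simulated in [1], satisfy Assumption 2 for every $L>0$. For them, at most one broad equilibrium has uncertain congestion, whatever the shock laws.

### D. Markets with multiple equilibria

We now show that Theorem 2 cannot be improved. For one class, the threshold can be computed for each density and shock law. For $t\in(u^{\min},u^{\max}-w)$ and $z\in[0,w]$ with $G(z)>0$, define
$$r(t,z):=1+S(z)\left(\frac{\eta(t)}{\mathbb E[\eta(t+z-Z)\mid Z\le z]}-1\right),\qquad r^*:=\sup_{t,z}r(t,z).$$
Since $r(t,w)=1$ and $\eta$ is bounded above and away from zero on its support, we have $1\le r^*<\infty$.

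**Theorem 3. (Exact threshold for one class).** Let $n=1$, and fix $\eta$ and $G$.

(i) For every law of $K$ and every $f$, at most one broad equilibrium has a congestion probability below $1/r^*$.

(ii) For every $\gamma\in(1/r^*,1)$, there is a law of $K$ with a continuous density under which every profile has congestion probability at most $\gamma$, and the following hold. For some strictly increasing $f$, there is a continuum of broad equilibria. For some constant $f$, there are at least three equilibria.

*Proof.* Let $K$ have a continuous density, and let $t\in(u^{\min},u^{\max}-w)$. By (7) and (8),
$$h'(t)=1-H(q_t)-\int_0^{\bar p}S(p-t)\big[\eta(t)G(p-t)-\mu_t(p)\big]\rho(Q_t(p))\,dp.$$
The integrand vanishes unless $p<t+w$ and $G(p-t)>0$. Calling this set of prices $B$, we obtain
$$h'(t)=1-H(q_t)-\int_B\big(r(t,p-t)-1\big)\rho(Q_t(p))\,\mu_t(p)\,dp.\tag{12}$$

(i) We have $\int_0^{\bar p}\rho(Q_t(p))\mu_t(p)\,dp\le H(q_t)$, so (12) gives $h'(t)\ge1-r^*H(q_t)$. By continuity, this holds for all broad $t$. Lemma 3 applies with $r=r^*$.

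(ii) Choose $t$ and $z$ with $r(t,z)>1/\gamma$. Necessarily $z<w$. Since $r(t,\cdot)$ is right-continuous, the inequality persists on an interval $[z,z']$ with $z<z'<w$.

On $[t+z,t+z']$ we have $\mu_t>0$, so $Q_t$ maps this interval onto a nondegenerate interval $C\subset[0,q_t]$. Give $K$ a continuous density with mass $\gamma$ in the interior of $C$ and mass $1-\gamma$ above $q^{\max}$. Every profile then has congestion probability at most $\gamma$, and $H(q_t)=\gamma$. The weight $\rho(Q_t(p))\mu_t(p)$ is supported in $[t+z,t+z']$ and has integral $\gamma$. Hence (12) gives
$$h'(t)<1-\gamma-(1/\gamma-1)\gamma=0.$$

Thus $h$ is strictly decreasing on a closed interval $T\subset(u^{\min},u^{\max}-w)$ around $t$. Define $f(\phi(y)):=h(y)$ for $y\in T$. Since $\phi$ is also strictly decreasing, $f$ is continuous and strictly increasing on $\phi(T)$. Extend it with these properties. By (6), every $y\in T$ is a broad equilibrium.

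Now take $f\equiv h(t)$ instead, so that $t$ is an equilibrium. Just below $t$ we have $h>f$. Either $h(u^{\min})\ge f$, or $h=f$ somewhere in $(u^{\min},t)$. In both cases, (6) gives an equilibrium below $t$. The symmetric argument gives one above $t$. ∎

**Corollary 1. (Optimality of the threshold).**

(i) For all $L,w>0$ and $\gamma\in(e^{-Lw},1)$, some market satisfying Assumption 2 has a continuum of broad equilibria, although $f$ is strictly increasing and every profile has congestion probability at most $\gamma$. The variance of its shock can be arbitrarily small.

(ii) If $n=1$ and $\eta$ is strictly decreasing on its support, then $r^*>1$ for every nonconstant shock. Hence uncertain congestion does not guarantee uniqueness, however small the shock is.

*Proof.* (i) Take $n=1$ and $\eta(u)=e^{-Lu}$. Let $Z=0$ with probability $\varepsilon$ and $Z=w$ otherwise. For $z<w$, we have $r(t,z)=\varepsilon+(1-\varepsilon)e^{Lz}$, so
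$$r^*=\varepsilon+(1-\varepsilon)e^{Lw}.\tag{13}$$
This exceeds $1/\gamma$ for all small $\varepsilon>0$, and Theorem 3(ii) applies.

(ii) Take $z$ strictly between the essential infimum and supremum of $Z$. Then $S(z)>0$ and $\mathbb E[\eta(t+z-Z)\mid Z\le z]<\eta(t)$, so $r(t,z)>1$. ∎

**Remark 1. (Role of the load forecast).** These thresholds are worst cases over the supply function and the law of $K$. For one class, (7) also gives $h'(t)\ge1-H(q_t)-\frac w4\,\eta(t)\sup\rho$. Thus multiplicity with small shocks requires either nearly certain congestion or a high peak in the density of the headroom.

The next theorem shows that shocks of small range cannot be replaced by shocks of small probability, even when $\eta$ is uniform.

**Theorem 4. (Rare cancellations).** Let $n=1$ and $w=0$, but let each agent's utility independently drop to zero with probability $\varepsilon$ after Stage 1. For every $\eta$ and all $\varepsilon,\gamma\in(0,1)$, there are a continuous density for $K$ and a strictly increasing $f$ for which every profile has congestion probability at most $\gamma$ and there is a continuum of equilibria.

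*Proof.* Now $Q_t(p)=(1-\varepsilon)\phi(\max(t,p))$ for $p\ge0$, and (2) still holds. The value of a unit is $(1-\varepsilon)\mathbb E[\max(u,\Pi)]+\varepsilon\mathbb E[\Pi]$, which is nondecreasing in $u$. With $y(t):=(1-\varepsilon)\phi(t)$, the marginal value is
$$h(t)=(1-\varepsilon)t+\varepsilon\,tH(y(t))+\int_t^{\bar p}H(y(p))\,dp.$$
If $K$ has a continuous density $\rho$, then
$$h'(t)=(1-\varepsilon)\big[1-H(y(t))-\varepsilon\,t\,\eta(t)\,\rho(y(t))\big].$$
Fix $t\in(u^{\min},u^{\max})$. Put mass $1-\gamma$ above $q^{\max}$, and put mass $\gamma$ in a peak around $y(t)$ with $\rho(y(t))>1/(\varepsilon t\eta(t))$. Then $h'(t)<0$, and we construct $f$ as in the proof of Theorem 3(ii). ∎

### E. Self-fulfilling congestion

It remains to determine how different the equilibria can be. Under Assumption 2, the answer depends on
$$\lambda_k:=\frac1L\log\mathbb E\big[e^{L(Z_k-m_k)}\big].$$
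We have $0\le\lambda_k\le w-m_k$, with both inequalities strict if $Z_k$ is nonconstant. Hoeffding's lemma [13] gives $\lambda_k\le Lw^2/8$.

We call $\eta_k$ *exponential* if it is proportional to $e^{-Lu}$ on its support. In that case $\phi_k$ is affine in $e^{-Lu}$ there, so
$$\mathbb E[\phi_k(p-Z_k)]=\phi_k(p-m_k-\lambda_k)\quad\text{if }[p-w,p]\subset[u^{\min},u^{\max}].\tag{14}$$

**Lemma 4. (Certainty equivalent).** Let Assumption 2 hold, fix a class and omit its index. For real $t,p$, let $Y:=\max(t,p-Z)$ and $\operatorname{ce}(Y):=-L^{-1}\log\mathbb E_Z[e^{-LY}]$. Then:

(i) $\mathbb E_Z[Y]-\lambda\le\operatorname{ce}(Y)\le\mathbb E_Z[Y]$;

(ii) if $y\le\min(\mathbb E_Z[Y],\,u^{\max}-w)$, then $\mathbb E_Z[\phi(Y)]\le\phi(y-\lambda)$.

*Proof.* (i) The upper bound is Jensen's inequality. Both $-Y$ and $Z+Y$ are nondecreasing functions of $Z$. Chebyshev's association inequality and Jensen's inequality therefore give
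$$e^{L(m+\lambda)}=\mathbb E_Z\big[e^{-LY}e^{L(Z+Y)}\big]\ge\mathbb E_Z[e^{-LY}]\;e^{L(m+\mathbb E_Z[Y])},$$
which is the lower bound.

(ii) Put $Y':=Y-\mathbb E_Z[Y]+y\le Y$. This variable has the same form as $Y$ and has mean $y$. Its values lie in an interval of length $w$, so $Y'\le u^{\max}$.

As a function of $e^{-Lu}$, the function $\phi(u)$ has derivative $e^{Lu}\eta(u)/L$ almost everywhere. By Assumption 2, it is therefore concave in $e^{-Lu}$ on the range $u\le u^{\max}$. Jensen's inequality and (i) give
$$\mathbb E_Z[\phi(Y)]\le\mathbb E_Z[\phi(Y')]\le\phi(\operatorname{ce}(Y'))\le\phi(y-\lambda).\qquad∎$$

**Theorem 5. (Distance between equilibria).** Let $n=1$ and let Assumption 2 hold. If $t<\tilde t$ are broad equilibria and $t$ has congestion probability $\gamma<1$, then
$$\tilde t-t\le\frac{\gamma}{1-\gamma}\,\lambda.\tag{15}$$
Conversely, let $\eta$ be exponential, $Z$ nonconstant and $1-\lambda/(w-m)\le\gamma<1$. Then any broad thresholds $t<\tilde t$ with equality in (15) are both equilibria of some market with a fixed price, with congestion probabilities $\gamma$ and $0$.

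*Proof.* Fix a value of $K$, and let $\Pi\ge\tilde\Pi$ be the two redispatch prices. Put $Y:=\max(t,\Pi-Z)$ and $\tilde Y:=\max(\tilde t,\tilde\Pi-Z)$. We claim that
$$\mathbb E_Z[\tilde Y]\ge\mathbb E_Z[Y]-\lambda.\tag{16}$$

If $\Pi=\tilde\Pi$, then $\tilde Y\ge Y$ and (16) holds. Otherwise, (2) gives $Q_t(p)>K\ge Q_{\tilde t}(p)$ for $p\in[\tilde\Pi,\Pi)$. Since $Q_t=Q_{\tilde t}$ on $[\tilde t+w,\infty)$, it follows that $\Pi\le\tilde t+w\le u^{\max}$. Thus $Y$ and $\tilde Y$ lie in $[u^{\min},u^{\max}]$. By continuity and (4),
$$\mathbb E_Z[\phi(Y)]=Q_t(\Pi)\ge K\ge Q_{\tilde t}(\tilde\Pi)=\mathbb E_Z[\phi(\tilde Y)].$$

For each value of $Z$, either $Y<\tilde Y=\tilde t$ or $\tilde t\le\tilde Y\le Y$. With $\omega:=e^{L\tilde t}\eta(\tilde t)$, we have $\eta(u)\le\omega e^{-Lu}$ below $\tilde t$ and the reverse inequality on $[\tilde t,u^{\max}]$. In both cases,
$$\phi(Y)-\phi(\tilde Y)=\int_Y^{\tilde Y}\eta(u)\,du\le\frac\omega L\big(e^{-LY}-e^{-L\tilde Y}\big).$$
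Taking expectations gives $\operatorname{ce}(\tilde Y)\ge\operatorname{ce}(Y)$, and Lemma 4(i) gives (16).

With probability $1-\gamma$, neither profile is congested and $\tilde Y-Y=\tilde t-t$. Since $h(t)=m+\mathbb E[Y]$ and $h(\tilde t)=m+\mathbb E[\tilde Y]$, we obtain
$$h(\tilde t)-h(t)\ge(1-\gamma)(\tilde t-t)-\gamma\lambda.$$
By (6), $h(\tilde t)\le f(q_{\tilde t})\le f(q_t)\le h(t)$. This proves (15).

For the converse, let $K=\phi(\tilde t)$ with probability $\gamma$ and $K=q^{\max}$ otherwise, and let $f\equiv\tilde t+m$. The profile $\tilde t$ is never congested and is an equilibrium.

Put $p:=\tilde t+m+\lambda\le u^{\max}$. The condition on $\gamma$ is equivalent to $p-w\ge t$. Hence (4) and (14) give $Q_t(p)=\phi(\tilde t)$. Moreover, $Q_t$ is strictly larger at lower prices, because $\Pr(Z<w)>0$. Under $t$, congestion therefore has probability $\gamma$ and price $p$. Thus
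$$h(t)=(1-\gamma)(t+m)+\gamma p=\tilde t+m,$$
and $t$ is also an equilibrium. ∎

For a fixed $L$, the bound (15) is of order $w^2$ when $\gamma$ stays away from one, and it diverges as $\gamma\to1$. The last theorem treats all equilibria, including those with certain congestion.

The *naive profile* is the outcome when agents ignore redispatch. In it, class $k$ buys when $u\ge t_k^0:=\pi^0+s_k-m_k$, where
$$\pi^0=f(q^0),\qquad q^0:=\sum_k\phi_k(t_k^0).$$
These equations have exactly one solution, since $f(q^0)$ is continuous and nonincreasing in $\pi^0$. Define
$$\kappa^*:=\sum_k\phi_k(t_k^0-\lambda_k)\ge q^0.$$

**Theorem 6. (Safe headroom).** Let Assumption 2 hold, and let $t_k^0\le u^{\max}-w$ for all $k$.

(i) If $K\ge\kappa$ almost surely for some $\kappa>\kappa^*$, then the naive profile is the only equilibrium, and congestion never occurs.

(ii) Suppose that the densities are exponential, the price is fixed, some shock is nonconstant, and $s_k=0$ and $t_k^0\ge u^{\min}+w$ for all $k$. Then $\kappa^*>q^0$. Whenever $q^0\le K<\kappa^*$ almost surely, both of the following are equilibria:

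- the naive profile, in which congestion never occurs and the DSO pays nothing;
- the profile in which every agent buys, congestion is certain, and the DSO pays more than $\pi^0(q^{\max}-\kappa^*)$.

*Proof.* (i) Suppose that an equilibrium $x$ has $q_x>\kappa$. Then $q_x>q^0$, so $f(q_x)\ge\pi^0$. Let $p$ be the least price with $Q_x(p)=\kappa$, so that $\Pi\le p$ almost surely. Almost every buyer of class $k$ satisfies
$$\mathbb E[\max(u+Z_k,p)]\ge V_k(u\mid x)\ge\pi^0+s_k.$$

Let $t_k$ be the least $u\in[u^{\min},u^{\max}]$ for which the left side is at least $\pi^0+s_k$. It exists because $u^{\max}$ has this property. Almost every buyer of class $k$ has $u\ge t_k$, and $Y_k:=\max(t_k,p-Z_k)$ has mean at least $t_k^0$. By (4) and Lemma 4(ii),
$$\kappa=Q_x(p)\le\sum_k\mathbb E[\phi_k(Y_k)]\le\kappa^*,$$
a contradiction.

Hence every equilibrium has $\Pi=0$ almost surely, and so it is the naive profile. That profile is an equilibrium because $q^0\le K$.

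(ii) Some $\lambda_k$ is positive, so $\kappa^*>q^0$. The naive profile is an equilibrium because $q^0\le K$.

If every agent buys, (4) and (14) give $Q_x(\pi^0)=\kappa^*>K$. By (2), $\Pi>\pi^0$ almost surely, so every agent strictly prefers to buy. The DSO pays $\Pi(q^{\max}-K)>\pi^0(q^{\max}-\kappa^*)$. ∎

For $w=0$ we have $\kappa^*=q^0$. With known utilities, a headroom that stays a fixed amount above the naive demand therefore prevents all congestion, however small that amount is. With shocks, gaming can create congestion on such a line. As $w\to0$, the interval $[q^0,\kappa^*)$ shrinks, but the payment bound in Theorem 6(ii) tends to $\pi^0(q^{\max}-q^0)$.

## IV. Numerical Results

We evaluate the formulas for one class at a scale similar to that simulated in [1]. Prices are in dollars per kWh and energies are in MWh. Base utilities lie in $[0,0.3]$, and
$$\phi(u)=64\cdot2^{-u/0.05}-1.$$
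Thus $q^{\max}=63$ and $L=20\log2$. The shock equals $0$ or $w$ with equal probability. We fix the day-ahead price at $0.1+w/2$, so that $t^0=0.1$ and $q^0=15$ for every $w$. By (13) and (14),
$$\frac1{r^*}=\frac2{1+e^{Lw}},\qquad\kappa^*=16\cosh(Lw/2)-1.$$

**Table I.** Uniqueness thresholds, safe headroom and redispatch payment.

| $w$ | Threshold for all shock laws, $e^{-Lw}$ | Threshold for this law, $1/r^*$ | $\kappa^*$ | Payment bound in Theorem 6(ii) (dollars) |
|---|---|---|---|---|
| 0 | 1 | 1 | 15.00 | not applicable |
| 0.02 | 0.758 | 0.862 | 15.15 | 5,263 |
| 0.05 | 0.500 | 0.667 | 15.97 | 5,878 |
| 0.10 | 0.250 | 0.400 | 19.00 | 6,600 |

Take $w=0.1$ and a certain headroom of 17 MWh. If agents expect no redispatch, they buy 15 MWh, and the DSO pays nothing. If they expect everyone to buy, the redispatch price solves $160\cdot2^{-\Pi/0.05}-1=17$. This gives $\Pi\approx0.1576$, which exceeds the day-ahead price of $0.15$. All 63 MWh are then bought, and the DSO pays about 7,250 dollars to remove 46 MWh. By Theorem 6, any fixed headroom above 19 MWh excludes congestion, while every headroom from 15 up to 19 MWh, the latter excluded, admits it. The required margin is about 27% of the naive demand.

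## V. Conclusions and Future Work

We have determined how far the uniqueness theorem of [1] extends under additive utility shocks. With known utilities and all-or-nothing purchases, it survives differences in risk attitudes, beliefs and costs. With shocks of range $w$ and densities that decay at rate at most $L$, uniqueness among broad equilibria holds below the congestion probability $e^{-Lw}$ and fails under every larger bound. We have also shown that gaming can congest a line that is adequate for the naive demand, and we have found the worst-case headroom that prevents this.

The model has one line, one time slot and no purchases after the day-ahead market. Future work could determine how intraday trading and correlated shocks change the threshold, and which equilibrium is selected when consumers learn from past redispatch prices.
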